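# Offline (Multi-Pass) SGD without Convexity: Ergodicity and Optimal Convergence to Online SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Pavasovic, Durmus and Şimşekli showed that the stationary law of offline (multi-pass) SGD approaches that of online SGD as the sample size $n$ grows. Their result requires a quadratic or strongly convex loss, assumes that the offline chain is ergodic, and gives the rate $n^{-1/D}$ for $D$-dimensional data. We remove these three restrictions for smooth invertible updates on a bounded region, under a non-degeneracy condition on online SGD alone. No noise is injected and no contraction is assumed. With exponentially high probability, offline SGD has exactly as many ergodic stationary laws as online SGD and converges to them geometrically. After a logarithmic burn-in, the two algorithms stay within $O(n^{-1/2})$ in Wasserstein distance for all time. A central limit theorem shows that this rate is optimal. We verify the assumptions for tanh networks of any depth, and for one-hidden-layer networks trained with momentum at large step sizes. A separate result transfers power-law tails to offline SGD without convexity.

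## 1 Introduction

Consider the population risk $F(x)=\mathbb E f(x,Z)$, where $x\in\mathbb R^d$ and $Z$ has law $\mu$ on $\mathbb R^D$. For a batch $\omega=(z_1,\dots,z_b)$, write $f_\omega=b^{-1}\sum_i f(\cdot,z_i)$. Stochastic gradient descent (SGD) with step size $\eta$ iterates
$$X_{k+1}=\Phi_{\omega_{k+1}}(X_k),\qquad \Phi_\omega(x)=x-\eta\nabla f_\omega(x).\tag{1}$$
In *online* SGD, each batch consists of fresh samples. In *offline* SGD, a sample $Z_1,\dots,Z_n$ is drawn once, and the batches are independent uniform subsets of size $b$. We denote the offline iterates by $X_k^{(n)}$, the empirical measure by $\mu^{(n)}$, and the empirical risk by $\hat F^{(n)}$.

The heavy tails of SGD were first explained for the online algorithm [GSZ21, HM21]. To carry them over to finite data, [PDS23] compared the two stationary laws. For strongly convex losses they proved
$$\mathbf W_1(\pi,\pi^{(n)})\lesssim \mathbf W_1(\mu,\mu^{(n)}),\tag{2}$$
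with an analogue for least squares. This leaves three problems.

1. The proof needs the updates to contract on average. The authors ask for an extension to non-convex deep learning.
2. The bound holds on the event that offline SGD is ergodic, and the probability of this event is not estimated.
3. When $\mu$ has a density, the right side of (2) is at least $cn^{-1/D}$. The $n^{-1/2}$ rates stated in [PDS23] use a bound of [FG15] for $\mathbf W_p$, but that bound concerns $\mathbf W_p^p$.

Ergodicity of SGD is usually obtained from contraction [DDB20] or from a density for the noise [YBVE21]. Non-convex offline SGD has neither. Its transitions are finitely supported, and its stationary laws can be fractal [CDE+21]. Markov chain perturbation theory [RS18] gives time-uniform non-convex bounds that vanish with $n$ once noise is injected [ZGRS23]. Without injected noise, the stationary laws have been classified for separable losses [SZ24].

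In general, classifying the stationary laws of finitely many non-contracting maps is a measure rigidity problem. The deep results on it [BQ11, BR17, BEFR25] require algebraic structure, low dimension, or information on the Lyapunov exponents and their subspaces.

**Main problematic and contributions.** We ask whether a finite dataset reproduces the long-run behavior of online SGD on a non-convex landscape. We prove that, with high probability,
$$\mathbf W_1\big(\mathscr L(X_k^{(n)}),\mathscr L(X_k)\big)\lesssim n^{-1/2}+e^{-ck}\qquad\text{for all }k\text{ and all starting points}.$$
We also classify the offline stationary laws and find their fluctuations. The proof rests on two ideas.

The first gives a spectral gap for the offline chain on a negative Sobolev space that is just large enough to contain point masses. At the critical exponent, half the dimension, the amplification of high frequencies equals a Jacobian on the sphere of directions. It therefore averages to one, whatever the Lyapunov exponents are. A strict gain then comes from the fact that the updates preserve no common measure. Pseudodifferential estimates for random volume-preserving maps, at small Sobolev exponents, appear in [DD25]. Our overlap estimate is in the spirit of [Tsu01], and the perturbation step is in that of [KL99].

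The second idea is that matrix concentration costs only the logarithm of the number of frequencies. Thus $n$ samples control every scale down to $e^{-cn}$. This adapts the proof in [LR04] of the Alon–Roichman theorem on random Cayley graphs.

## 2 Preliminaries and Technical Background

### 2.1 Notation and preliminary definitions

We also allow momentum $\beta\in(0,1)$. The state is then the pair of the last two iterates, and
$$\Phi_\omega(x,x')=\big(x-\eta\nabla f_\omega(x)+\beta(x-x'),\,x\big).\tag{3}$$
The dimension of the state is $N$, so $N=d$ for (1) and $N=2d$ for (3).

Let $\mathsf Z=\operatorname{supp}\mu$. For a *word* $w=(\omega_1,\dots,\omega_k)$, set $\Phi_w=\Phi_{\omega_k}\circ\dots\circ\Phi_{\omega_1}$ and $J_w=\det D\Phi_w$. Expectations over $\omega$ or $w$ refer to online batches unless stated otherwise. A set is *invariant* if every $\Phi_\omega$, $\omega\in\mathsf Z^b$, maps it into itself. We write $L_\omega\nu$ for the image of a measure $\nu$ under $\Phi_\omega$, and $L=\mathbb EL_\omega$. The law $\mathscr L(X_k^{(n)})$ is always conditional on the dataset.

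For a signed measure $u$ of mass zero, $\|u\|_{\rm KR}$ is the supremum of $\int\varphi\,du$ over 1-Lipschitz $\varphi$. Thus $\mathbf W_1(\nu,\nu')=\|\nu-\nu'\|_{\rm KR}$. We fix a smooth probability density $\gamma$ supported in the unit ball, and put $\gamma_h=h^{-N}\gamma(\cdot/h)$. The constants $C,c>0$ depend on the learning problem and on $\eta,b,\beta$, but never on $n$ or the dataset.

### 2.2 Assumptions on online SGD

**Assumption 1.** The loss $f$ is smooth, $\mathsf Z$ is compact, and there is a compact set $\mathsf X\subset\mathbb R^N$ such that:

(a) each $\Phi_\omega$, $\omega\in\mathsf Z^b$, maps $\mathsf X$ injectively into its interior, with $J_\omega>0$ on $\mathsf X$;

(b) every non-empty compact invariant subset of $\mathsf X$ contains a fixed point of some $\Phi_\omega$, $\omega\in\mathsf Z^b$.

Part (b) serves only to exclude periodic behavior. For plain SGD, the assumption holds if $\mathsf X$ is convex, is mapped into its interior, and satisfies the usual step-size condition $\eta\|\nabla^2f\|<1$. Indeed, $\Phi_\omega$ is then the identity minus a contraction. By the descent lemma, it fixes any minimizer of $f_\omega$ over a compact invariant set. With momentum, $\Phi_\omega$ is a diffeomorphism with $J_\omega=\beta^d$ at *every* step size.

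The second assumption says that fresh data spread out both the iterate and a transported direction. For $\xi\in\mathbb S^{N-1}$, let
$$\hat\Phi_w(x,\xi)=\Big(\Phi_w(x),\ \frac{D\Phi_w(x)^{-\top}\xi}{\|D\Phi_w(x)^{-\top}\xi\|}\Big).$$

**Assumption 2.** For some $m$ and an online word $w$ of length $m$, the laws of $\hat\Phi_w(x,\xi)$, $(x,\xi)\in\mathsf X\times\mathbb S^{N-1}$, have uniformly integrable densities.

A single gradient may still lie on a low-dimensional manifold. Under these assumptions, online SGD on $\mathsf X$ has finitely many ergodic stationary laws $\pi_1,\dots,\pi_r$. They have smooth densities and disjoint supports $S_1,\dots,S_r$ (Lemma 2). We do not assume $r=1$.

## 3 Main results

### 3.1 Non-convex objectives

Assumptions 1 and 2 are in force in this subsection.

**Theorem 1.** Let $n\ge b$ and $\zeta\in(0,1)$. With probability at least $1-\zeta$, for all $k\ge0$ and every common starting point in $\mathsf X$,
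$$\mathbf W_1\big(\mathscr L(X_k^{(n)}),\mathscr L(X_k)\big)\le C\sqrt{\frac{\log(2/\zeta)}{n}}+Ce^{-ck}.$$

The error does not accumulate, however often the data are reused. The first step towards Theorem 1 is a classification of the offline stationary laws.

**Theorem 2.** With probability at least $1-Ce^{-cn}$, offline SGD on $\mathsf X$ has exactly $r$ ergodic stationary laws $\pi_1^{(n)},\dots,\pi_r^{(n)}$, and $\pi_j^{(n)}$ is supported in $S_j$. Moreover, for each starting point $x\in\mathsf X$, there is a mixture $\pi_x^{(n)}$ of these laws such that
$$\mathbf W_1\big(\mathscr L(X_k^{(n)}),\pi_x^{(n)}\big)\le Ce^{-ck}\qquad\text{for all }k.$$

So a large dataset creates no additional stationary law, not even a singular one. If online SGD is ergodic, the probability that offline SGD fails to be ergodic, called $\epsilon_n$ in [PDS23], is exponentially small.

The second step compares the stationary laws.

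**Theorem 3.** Fix $j\le r$.

(a) With probability at least $1-\zeta-Ce^{-cn}$, for all $h\in[e^{-cn},1]$,
$$\mathbf W_1(\pi_j^{(n)},\pi_j)+\big\|\gamma_h*(\pi_j^{(n)}-\pi_j)\big\|_{L^2}\le C\sqrt{\frac{\log(2/\zeta)}n}.$$

(b) Let $G_j$ be the centered Gaussian element of $L^2$ with the same covariance as
$$b\sum_{k\ge0}L^k\big(\mathbb E[L_\omega\pi_j\mid z_1]-\pi_j\big).$$
Then $\sqrt n\,\mathbf W_1(\pi_j^{(n)},\pi_j)$ converges in law to $\|G_j\|_{\rm KR}$. If $b=1$, this limit is almost surely positive.

Part (a) says that the two laws are close even as densities, down to an exponentially small scale. Invertibility matters here. For $f=\|x-z\|^2/2$ and $\eta=b=1$, online SGD mixes in one step, but $\pi^{(n)}=\mu^{(n)}$ and the rate is no better than $n^{-1/d}$.

Theorem 1 also gives a generalization gap of order $1/n$ after arbitrarily many passes.

**Corollary 1.** For a deterministic starting point and all $k$,
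$$\big|\mathbb E[F(X_k^{(n)})-\hat F^{(n)}(X_k^{(n)})]\big|\le C\big(n^{-1}+e^{-ck}n^{-1/2}\big).$$
With momentum, the risks are evaluated at the current iterate.

### 3.2 Neural networks

Let $z=(a,y)\in\mathbb R^p\times\mathbb R$ have any compactly supported density. Consider
$$f(x,z)=\tfrac12\big(g(x,a)-y\big)^2+\tfrac\lambda2\|x-x^\circ\|^2+\lambda'\|x-x^\circ\|^{2q},\qquad\lambda>0.$$
The center $x^\circ$ may be a random initialization. The last term only confines the iterates, and both coefficients may be arbitrarily small.

**Theorem 4.** For Lebesgue-almost every $x^\circ$ and every $b$, Assumptions 1 and 2 hold in each of the following cases.

(i) *Deep networks, plain SGD.* Here $g$ is a fully connected tanh network of any depth and widths, with biases and a linear output. We take $\lambda'>0$, a large enough integer $q$, a large enough ball $\mathsf X$ around $x^\circ$, and any $\eta$ below a positive threshold.

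(ii) *Large steps with momentum.* Here $g(x,a)=\sum_i c_i\tanh(u_i^\top a+\theta_i)$, with $x=(u_i,\theta_i)_i$ and fixed $c_i\ne0$. The set $\mathsf Z$ contains $\{a_0\}\times[-\sum|c_i|,\sum|c_i|]$ for some $a_0$. We take $\lambda'=0$, any $\eta<2(1+\beta)/\lambda$, and a suitable large ellipsoid $\mathsf X$. In this case $r=1$.

In case (ii), $\eta\|\nabla^2f\|$ can be arbitrarily large.

### 3.3 Heavy-tailed objectives

Power laws require an unbounded state space. The next result, whose proof is elementary, concerns recursion (1). It uses neither Assumption 1 nor Assumption 2.

**Theorem 5.** Suppose that $\Phi_\omega$ is $A(\omega)$-Lipschitz and that $\|\Phi_\omega(x)\|\le R(\omega)\|x\|+B(\omega)$, where $A,R,B$ are square integrable and $\mathbb ER<1$. Suppose also that online SGD satisfies $\mathbf W_1(\mathscr L(X_k),\pi)\le C(1+\|X_0\|)e^{-ck}$ from every starting point.

Then, with probability at least $1-C/n$, offline SGD has a stationary law, and every such law $\nu$ satisfies, for all $t\ge0$,
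$$\pi\big(\|x\|>t+\tfrac2n\big)-\delta_n\le\nu(\|x\|>t)\le\pi\big(\|x\|>t-\tfrac2n\big)+\delta_n,\qquad\delta_n=\frac{C(\log n)^{3/2}}{\sqrt n}.$$

The condition $\mathbb ER<1$ restricts growth at infinity and allows many local minima. If the online tail is asymptotic to $c_0t^{-\alpha}$, then so is the offline tail, with the same constant, whenever $t\to\infty$ and $t^\alpha\delta_n\to0$. For linear recursions, exact power laws with finitely supported data are treated in [DM24].

## 4 Conclusion

For smooth invertible updates on a bounded region, non-degeneracy of online SGD can replace convexity. A finite dataset then reproduces its ergodic decomposition, its geometric mixing, and its distribution at all large times, with the optimal error $n^{-1/2}$.

**Limitations.** The exponent $1/2$ is free of dimension, but the constants are not. They are non-explicit and depend on the online mixing time. In the unbounded heavy-tailed regime we compare only tail probabilities, and we do not prove uniqueness of the offline stationary law. Finally, Theorem 4 needs a generic center. At $x^\circ=0$, symmetries between neurons create invariant subspaces, and Assumption 2 can fail.

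# Appendix

Appendix A collects the known results that we use. Appendix B contains the technical lemmas, and Appendix C proves the theorems.

## A Additional Technical Background

**Fact 1 (U-statistics).** Let $Y(\omega)$ be a symmetric function of the batch with $\|Y\|\le1$. Let $\bar Y_n$ be its offline mean minus its online mean.

- If $Y$ takes values in a separable Hilbert space, then $\mathbb E\|\bar Y_n\|\le C/\sqrt n$. Moreover, $\sqrt n\,\bar Y_n$ converges in law to a centered Gaussian with the covariance of $b\,\mathbb E[Y\mid z_1]$.
- If $Y$ is a $q\times q$ matrix with the operator norm, then $\mathbb E\|\bar Y_n\|\le C\sqrt{\log(2q)/n}$.
- In both cases, $\mathbb P(\|\bar Y_n\|>\mathbb E\|\bar Y_n\|+t)\le e^{-cnt^2}$.

The expectation bounds reduce to independent summands, because $\bar Y_n$ is an average of means of $\lfloor n/b\rfloor$ independent terms [Hoe63]. For independent matrices, see [Tro12]. The limit follows from Hoeffding's projection and the central limit theorem in Hilbert space. The tail bound is McDiarmid's inequality.

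**Fact 2 ([Hör85, §18.1]).** Let $B$ be a classical pseudodifferential operator on a torus, with principal symbol $\sigma$. Let $\Phi$ be a diffeomorphism between open subsets, and let $\chi$ be a smooth cutoff in its domain. Then $u\mapsto\chi\cdot\big(B((\chi u)\circ\Phi^{-1})\big)\circ\Phi$ is classical, with principal symbol
$$\chi(x)^2\,\sigma\big(\Phi(x),D\Phi(x)^{-\top}\xi\big).$$
Principal symbols multiply under composition. If $A$ is self-adjoint of order zero with principal symbol at most $\delta$, the sharp Gårding inequality gives
$$\langle Av,v\rangle\le\delta\|v\|_{L^2}^2+C\|v\|_{H^{-1/2}}^2.$$
These statements are uniform over bounded families of symbols, cutoffs, maps and inverse maps.

**Fact 3 ([Fef94]).** For a fully connected tanh architecture with biases, there is an open dense set of parameters within which the network function determines the parameters, up to permutations and sign changes of neurons. Applying tanh to the output shows that this also covers a linear output unit.

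## B Technical Lemmas

Assumptions 1 and 2 hold throughout this appendix. By compactness, $\mathsf X$ has a bounded open neighborhood $V$ such that every $\Phi_\omega$ maps $\bar V$ injectively into $\mathsf X$, with $J_\omega>0$. After increasing $m$ by one, Assumption 2 holds for all $x\in V$. Fix $\chi\in C_c^\infty(V)$ with $0\le\chi\le1$ and $\chi=1$ near $\mathsf X$.

We view $V$ as a subset of a large flat torus $\mathbb T$. The Sobolev space $H^t$ has norm
$$\|u\|_t^2=\sum_\xi\langle\xi\rangle^{2t}|\hat u(\xi)|^2,\qquad\langle\xi\rangle^2=1+\|\xi\|^2.$$
For $t>N/2$, the probability measures form a bounded subset of $H^{-t}$. Let $\Theta_R$ be the projection onto the frequencies $\|\xi\|\le R$.

We extend $L_\omega$ to distributions on $\mathbb T$ by
$$L_\omega u=(\chi u/J_\omega)\circ\Phi_\omega^{-1},\qquad L_\omega^*\varphi=\chi\cdot\varphi\circ\Phi_\omega,$$
where functions are extended by zero. This agrees with the earlier definition for measures on $\mathsf X$. On each $H^t$, these operators are uniformly bounded and strongly continuous in $\omega$. Their composition along a word is $L_wu=(\chi u/J_w)\circ\Phi_w^{-1}$. Let $L_n$ be the offline mean of $L_\omega$, and put $D_n=L_n-L$.

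Mollification gives, for a signed measure $u$ of mass zero on $\mathsf X$ and $h\in(0,1]$,
$$\|u\|_{\rm KR}\le C\|\gamma_h*u\|_0+h\|u\|_{\rm TV}.\tag{4}$$
Since $\|\gamma_h*u\|_0\le Ch^{-t}\|u\|_{-t}$ for $t>0$, probability measures on $\mathsf X$ satisfy
$$\mathbf W_1(\nu,\nu')\le C\|\nu-\nu'\|_{-t}^{1/(t+1)}.\tag{5}$$

**Lemma 1.** Let $(\mathbb M,\Psi_\omega)$ be $(\mathbb T,\Phi_\omega)$ or $(\mathbb T\times\mathbb S^{N-1},\hat\Phi_\omega)$. Let $a_\omega(p)$ be a smooth weight that vanishes unless $p$ lies over $\operatorname{supp}\chi$, and define
$$Q\varphi=\mathbb E[a_\omega\cdot\varphi\circ\Psi_\omega].$$
Then $Q^m$ is compact on every $H^t(\mathbb M)$. The nonzero spectrum of $Q$ does not depend on $t$, and the corresponding generalized eigenvectors are smooth. The same holds for $Q^*$.

*Proof.* The operator $Q$ is bounded on every $H^t$. We have $Q^m\varphi(p)=\mathbb E[a_w(p)\varphi(\Psi_wp)]$ with a bounded weight $a_w$.

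Let $\kappa(p,\cdot)$ be the density of $\Psi_wp$. Split the expectation according to whether $\kappa(p,\Psi_wp)\le M$. The part where this holds has a bounded integral kernel, so it is compact on $L^2$. By Assumption 2, the complementary event has probability at most $\theta(M)$, uniformly in $p$, where $\theta(M)\to0$. By Cauchy–Schwarz and a change of variables, the remaining part has squared $L^2$ norm at most
$$\theta(M)\,\mathbb E\int a_w(p)^2|\varphi(\Psi_wp)|^2\,dp\le C\theta(M)\|\varphi\|_0^2.$$
Hence $Q^m$ is compact on $L^2$.

Let $\Theta_R$ also denote the low-frequency spectral projection of the Laplacian on $\mathbb M$. Then $(I-\Theta_R)Q^m$ tends to zero in norm on $L^2$, and is uniformly bounded on $H^{2t}$. By interpolation it tends to zero on $H^t$. So $Q^m$ is compact on $H^t$, and by duality so is its adjoint.

The nonzero spectrum therefore consists of isolated eigenvalues of finite multiplicity. For $t<t'$, the resolvents on $H^t$ and $H^{t'}$ agree on $H^{t'}$ wherever both exist, and hence so do the Riesz projections. These projections have finite rank and $H^{t'}$ is dense in $H^t$, so their ranges coincide. ∎

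**Lemma 2.** Online SGD has finitely many ergodic stationary laws $\pi_1,\dots,\pi_r$ on $\mathsf X$. They have smooth densities and disjoint invariant supports $S_j$. There are smooth functions $p_j$ with $L^*p_j=p_j$ and $p_j=\mathbf 1_{i=j}$ on $S_i$, such that on every $H^t$
$$\|L^k-\Pi\|\le C_te^{-ck},\qquad\Pi u=\sum_j\langle u,p_j\rangle\pi_j.$$

*Proof.* Lemma 1 applies to $L^*$, which is a contraction in the supremum norm. Its eigenvalues therefore have modulus at most one, and those of modulus one are semisimple.

Suppose $L^*\varphi=\tau\varphi$ with $|\tau|=1$ and $\varphi\ne0$. The maximum of $|\varphi|$ is attained in $\mathsf X$. At a maximizer $x\in\mathsf X$, we must have $\varphi(\Phi_\omega x)=\tau\varphi(x)$ for almost all $\omega$, and so for all $\omega\in\mathsf Z^b$. The maximizers in $\mathsf X$ thus form a compact invariant set, and Assumption 1(b) gives $\tau=1$. Hence $L^k$ converges exponentially to a finite-rank projection $\Pi$ onto the fixed vectors of $L$.

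These fixed vectors are smooth and supported in $\mathsf X$, and they include all stationary laws. The positive and negative parts of an invariant signed measure are invariant. So the ergodic laws, which are mutually singular, form a basis of the range of $\Pi$. This gives the formula for $\Pi$, with $p_j$ in the range of $\Pi^*$.

For $x\in\mathsf X$, the limit $\Pi\delta_x$ is a probability measure, so $0\le p_j(x)\le1$. Since $\int p_j\,d\pi_i=\mathbf 1_{i=j}$, continuity gives $p_j=\mathbf 1_{i=j}$ on $S_i$. In particular, the supports are disjoint. They are invariant by stationarity and the continuity of $(\omega,x)\mapsto\Phi_\omega(x)$. ∎

**Lemma 3.** No probability measure $\nu$ on $\mathsf X$ satisfies $L_\omega\nu=\nu$ for almost every $\omega$.

*Proof.* Otherwise, by continuity, its support $S$ satisfies $\Phi_\omega(S)=S$ for all $\omega\in\mathsf Z^b$. Each $\Phi_\omega$ is a homeomorphism of $V$ onto an open set, so $\partial S$ is invariant. By the Krylov–Bogolyubov theorem, $\partial S$ carries a stationary law. That law has a continuous density by Lemma 2, whereas $\partial S$ has empty interior. ∎

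The next lemma takes the place of contraction. For a word $w$ and a unit vector $\xi$, define
$$\rho_w=(\chi J_w^{-1/2})\circ\Phi_w^{-1},\qquad\sigma_w^s(x,\xi)=\chi(x)J_w(x)^{-1/2}\,\|D\Phi_w(x)^{-\top}\xi\|^{-2s}.$$

**Lemma 4.** For online words of length $k\to\infty$, both $\sup\mathbb E\rho_w$ and $\sup\mathbb E\sigma_w^{N/2}$ tend to zero.

*Proof.* Let $T_\omega\varphi=\chi J_\omega^{1/2}\,\varphi\circ\Phi_\omega$ and $T=\mathbb ET_\omega$. Each $T_\omega$ is a contraction on $L^2$.

Suppose $T^*u=\tau u$ with $|\tau|=1$ and $\|u\|_0=1$. Then $u$ is supported in $\mathsf X$, and
$$\mathbb E\|T_\omega^*u-\tau u\|_0^2=\mathbb E\|T_\omega^*u\|_0^2-1\le0.$$
Since $T_\omega^*u=(J_\omega^{-1/2}u)\circ\Phi_\omega^{-1}$, it follows that $L_\omega|u|^2=|u|^2$ almost surely. This contradicts Lemma 3. By Lemma 1, $T$ and $T^*$ therefore have spectral radius less than one on every $H^t$. Sobolev embedding shows that $\mathbb E\rho_w=(T^*)^k1$ tends to zero uniformly.

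On $\mathbb T\times\mathbb S^{N-1}$, let
$$\hat T\varphi=\mathbb E\big[\sigma_\omega^{N/2}\cdot\varphi\circ\hat\Phi_\omega\big].$$
For an invertible matrix $A$, the map $\xi\mapsto A\xi/\|A\xi\|$ of the sphere has Jacobian $|\det A|\,\|A\xi\|^{-N}$. Taking $A=D\Phi_\omega(x)^{-\top}$ gives
$$\int\hat T\varphi(\cdot,\xi)\,d\xi=T\Big(\int\varphi(\cdot,\xi)\,d\xi\Big).$$

If $\hat T\varphi=\tau\varphi$ with $|\tau|\ge1$, then $|\varphi|\le\hat T|\varphi|$. The function $\psi=\int|\varphi|\,d\xi$ then satisfies $\psi\le T^k\psi\to0$, so $\varphi=0$. By Lemma 1, $\hat T$ has spectral radius less than one on every Sobolev space. The chain rule gives $\mathbb E\sigma_w^{N/2}=\hat T^k1$, which therefore tends to zero uniformly. ∎

**Lemma 5.** There are $s>N/2$, an integer $k_0$, and a weak neighborhood $\mathcal N$ of $\mu^{\otimes b}$ among the laws on $\mathsf Z^b$ with the following property. If $L'$ is the mean of $L_\omega$ under a law in $\mathcal N$, then
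$$\|(L')^{k_0}u\|_{-s}\le\tfrac12\|u\|_{-s}+C\|u\|_{-s-1/2}.\tag{6}$$

*Proof.* By Lemma 4, choose a word length $k_0$ for which $\sup\mathbb E\rho_w<1$ and $\sup\mathbb E\sigma_w^{N/2}<1/8$. The second inequality persists for some $s>N/2$.

The functions $\rho_w$ and $\sigma_w^s$ are jointly continuous in all their variables, which range over compact sets. Hence there is a neighborhood $\mathcal N$ on which
$$\sup\mathbb E'\rho_w<1,\qquad\sup\mathbb E'\sigma_w^s<1/8.$$
Here $\mathbb E'$ averages over $k_0$ independent batches from the given law in $\mathcal N$.

Let $\Lambda=(1-\Delta)^{1/2}$, $v=\Lambda^{-s}u$ and $v_w=\Lambda^{-s}L_wu$. Pointwise, Cauchy–Schwarz gives
$$|\mathbb E'v_w|^2\le\mathbb E'[1+\rho_w]\;\mathbb E'\frac{|v_w|^2}{1+\rho_w}\le2\,\mathbb E'\frac{|v_w|^2}{1+\rho_w}.$$
Integrating over $\mathbb T$, we obtain
$$\|(L')^{k_0}u\|_{-s}^2\le2\langle(\mathbb E'A_w)v,v\rangle,\qquad A_w=\Lambda^sL_w^*\Lambda^{-s}(1+\rho_w)^{-1}\Lambda^{-s}L_w\Lambda^s.$$

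By Fact 2, the $A_w$ form a bounded family of self-adjoint pseudodifferential operators of order zero. For $\|\xi\|=1$, the principal symbol of $A_w$ is
$$\frac{\chi^2J_w^{-1}\|D\Phi_w^{-\top}\xi\|^{-2s}}{1+\chi J_w^{-1/2}}\le\sigma_w^s.$$
The averages $\mathbb E'A_w$ thus lie in a fixed bounded family and have principal symbol at most $1/8$. Gårding's inequality gives
$$\|(L')^{k_0}u\|_{-s}^2\le\tfrac14\|v\|_0^2+C\|v\|_{-1/2}^2,$$
which implies (6). ∎

For the rate of convergence, we use a norm that behaves like $L^2$ above the scale $h\in(0,1]$:
$$|u|_h^2=\sum_\xi\frac{|\hat u(\xi)|^2}{1+h^{2N}\langle\xi\rangle^{2N}}=\min_{u=u_0+u_1}\big(\|u_0\|_0^2+h^{-2N}\|u_1\|_{-N}^2\big).$$
It is finite on measures, decreases in $h$, and satisfies
$$|u|_h\le\|u\|_0,\qquad\|\gamma_h*u\|_0\le C|u|_h.\tag{7}$$
By the variational formula, an operator bounded on both $L^2$ and $H^{-N}$ is bounded for $|\cdot|_h$, uniformly in $h$.

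**Lemma 6.** There are random variables $e_n(h)$ such that, for all signed measures $u$,
$$|D_nu|_h\le e_n(h)|u|_h+Ch\|u\|_{\rm TV},$$
and
$$\mathbb P\Big(e_n(h)>C\sqrt{\log(2/h)/n}+t\Big)\le e^{-cnt^2}.$$

*Proof.* Put $\Theta=\Theta_R$ with $R=h^{-4}$. Let $e_n(h)$ be the operator norm of $\Theta D_n\Theta$ for $|\cdot|_h$. The operators $\Theta L_\omega\Theta$ are uniformly bounded and act on a space of dimension at most $Ch^{-4N}$. Fact 1 gives the tail bound.

For a signed measure $u$,
$$|(I-\Theta)u|_h^2\le C\|u\|_{\rm TV}^2\,h^{-2N}\sum_{\|\xi\|>R}\|\xi\|^{-2N}\le Ch^{2N}\|u\|_{\rm TV}^2.$$
To conclude, write $D_n=\Theta D_n\Theta+\Theta D_n(I-\Theta)+(I-\Theta)D_n$ and use $\|D_nu\|_{\rm TV}\le2\|u\|_{\rm TV}$. ∎

## C Proofs

### C.1 Proof of Theorem 2

Operator norms here are taken on $H^{-s}$, with $s$ from Lemma 5. Let $K=ik_0$ for an integer $i$ to be chosen. Iterating (6) gives
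$$\|(L')^Ku\|_{-s}\le2^{-i}\|u\|_{-s}+C_i\|u\|_{-s-1/2}.$$
For large $R$, it follows that $\|(L')^K(I-\Theta_R)\|\le2^{1-i}$ for every law in $\mathcal N$, including the online law.

On the finite-dimensional range of $\Theta_R$, the operator $(L')^K$ tends to $L^K$ as the batch law tends weakly to $\mu^{\otimes b}$. After shrinking $\mathcal N$, Lemma 2 therefore gives
$$\|(L')^K-\Pi\|\le2^{3-i}+Ce^{-cK}.$$

Fix $i$ large. By a Neumann series, the spectrum of $(L')^K$ lies in the open discs of radius $1/3$ around $0$ and $1$. On their boundaries, its resolvent is uniformly close to that of $\Pi$. The Riesz projection $\Pi'$ for the disc around $1$ thus has rank $r$, and
$$\|(L')^{Kl}(I-\Pi')\|\le C3^{-l}\qquad\text{for all }l\ge0.$$

Each $S_j$ is compact and invariant, so it carries a law $\pi_j'$ with $L'\pi_j'=\pi_j'$. Because $s>N/2$, these laws belong to $H^{-s}$. They are linearly independent and lie in the range of $\Pi'$, so they span it. Hence $L'\Pi'=\Pi'$, and
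$$\|(L')^k-\Pi'\|\le Ce^{-ck}.\tag{8}$$

Every stationary law also belongs to $H^{-s}$, so by (8) it is a linear combination of the $\pi_j'$. The supports are disjoint, so the combination is convex. Thus the $\pi_j'$ are exactly the ergodic laws. Applying (8) to $\delta_x$ and using (5) gives geometric convergence in $\mathbf W_1$.

It remains to show that the offline batch law, with each batch listed in uniformly random order, lies in $\mathcal N$. The set $\mathcal N$ contains a neighborhood defined by finitely many continuous test functions. Fact 1, applied to their symmetrizations, shows that this happens with probability at least $1-Ce^{-cn}$. ∎

### C.2 Proof of Theorem 3

We work on the event of Theorem 2. Let $u=\pi_j^{(n)}-\pi_j$. Both laws are supported in $S_j$, so $\Pi u=0$. Stationarity gives $(I-L)u=D_n\pi_j^{(n)}$.

By Lemma 2, $\Gamma=(I-L+\Pi)^{-1}$ is bounded on every $H^t$. We obtain
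$$u=\Gamma D_n\pi_j+\Gamma D_nu.$$
Lemma 6 holds for all signed measures simultaneously, so it applies to $u$ although $u$ depends on the data. Hence
$$|u-\Gamma D_n\pi_j|_h\le C_1e_n(h)|u|_h+Ch.\tag{9}$$
When $C_1e_n(h)\le1/2$, this implies
$$|u|_h\le C\|D_n\pi_j\|_0+Ch.\tag{10}$$

(a) Take $h=e^{-c_0n}$ with $c_0$ small. By Lemma 6, (10) holds with probability at least $1-Ce^{-cn}$. Since $\pi_j\in L^2$, Fact 1 gives $\|D_n\pi_j\|_0\le C\sqrt{\log(2/\zeta)/n}$ with probability at least $1-\zeta$. The claim follows from (4), (7) and the monotonicity of $|\cdot|_h$.

(b) Take $h=1/n$. Then (9), (10) and Lemma 6 give
$$|u-\Gamma D_n\pi_j|_h=O_{\mathbb P}\big(\sqrt{\log n}/n\big).$$
On functions of mass zero supported in $S_j$, we have $\Gamma=\sum_{k\ge0}L^k$. So $\Gamma D_n\pi_j$ has mass zero, is supported in $S_j$, and is bounded in $L^2$. By (4),
$$\sqrt n\,\|u-\Gamma D_n\pi_j\|_{\rm KR}\to0\quad\text{in probability}.$$
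By Fact 1, $\sqrt n\,\Gamma D_n\pi_j$ converges in law to $G_j$ in $L^2$. The norm $\|\cdot\|_{\rm KR}$ is continuous on the $L^2$ functions of mass zero supported in $\mathsf X$. This proves the limit.

Let $b=1$. If $G_j$ had zero covariance, the invertibility of $\Gamma$ would give $L_\omega\pi_j=\pi_j$ almost surely, contrary to Lemma 3. A Gaussian element with nonzero covariance is almost surely nonzero. ∎

### C.3 Proofs of Theorem 1 and Corollary 1

On the event of Theorem 2, let $\Pi_n$ be the limit in (8), and write $\Pi_n\delta_x=\sum_jp_j^{(n)}(x)\pi_j^{(n)}$. We first compare the weights $p_j^{(n)}(x)$ and $p_j(x)$.

The function $D_n^*p_j$ vanishes on each $S_i$, because $S_i$ is invariant and $p_j$ is constant there. Since $p_j^{(n)}(x)=\langle\Pi_n\delta_x,p_j\rangle$ and $L^*p_j=p_j$, telescoping gives
$$p_j^{(n)}(x)-p_j(x)=\sum_{k\ge0}\langle L_n^k\delta_x,D_n^*p_j\rangle=\sum_{k\ge0}\langle(L_n^k-\Pi_n)\delta_x,D_n^*p_j\rangle.$$
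By (8), the absolute value is at most $C\|D_n^*p_j\|_s$, uniformly in $x$. Combining this with (5), (8) and Lemma 2 yields
$$\mathbf W_1(L_n^k\delta_x,L^k\delta_x)\le Ce^{-ck}+\max_j\mathbf W_1(\pi_j^{(n)},\pi_j)+C\sum_j\|D_n^*p_j\|_s.$$

Theorem 3(a) and Fact 1 now give the desired bound with probability at least $1-\zeta/2-Ce^{-cn}$. This suffices when $Ce^{-cn}\le\zeta/2$. Otherwise $\log(2/\zeta)\ge c'n$, and the bound holds trivially after enlarging $C$, since $\mathsf X$ is bounded. This proves Theorem 1.

For the corollary, put $\varphi=F-\hat F^{(n)}$. The online law is deterministic and $\mathbb E\varphi=0$, so the expected gap equals $\mathbb E\langle L_n^k\delta_x-L^k\delta_x,\varphi\rangle$. On a ball containing the iterates, Sobolev embedding and independence give $\mathbb E\operatorname{Lip}(\varphi)^2\le C/n$. Integrating Theorem 1 over $\zeta$ gives $\mathbb E\mathbf W_1^2\le C(n^{-1}+e^{-2ck})$. Cauchy–Schwarz concludes the proof. ∎

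### C.4 Proof of Theorem 4

Let $x_*$ be the state $x^\circ$ in case (i), and $(x^\circ,x^\circ)$ in case (ii). Put $v_a=\nabla_xg(x^\circ,a)$. The special words constructed below use batches made of $b$ copies of one sample.

**Step 1: for almost every $x^\circ$, the $v_a$ span $\mathbb R^d$.** In case (i), the determinant of the matrix $\int_{\|a\|\le1}\nabla_xg\,\nabla_xg^\top da$ is analytic in $x$. Suppose it vanishes identically. On an open set where the rank is maximal, the kernel contains a smooth nonvanishing vector field. The network function is constant along its integral curves, which contradicts Fact 3.

In case (ii), the partial derivatives are, up to nonzero factors, a subfamily of those of a fully trained one-hidden-layer network. So the same conclusion holds.

By analyticity, the $v_a$ still span when $a$ is restricted to any open ball. Fix a small ball $\mathsf A_0$ on which $v_a^\top v_{a'}>0$ for all $a,a'$.

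**Step 2: Assumption 1.** In case (i), the data term of $\nabla f$ grows polynomially in $x$. For large $q$, we therefore have $\langle x-x^\circ,\nabla f(x,z)\rangle>0$ on every large sphere around $x^\circ$, for all $z\in\mathsf Z$. For small $\eta$, the enclosed ball is mapped into its interior and $\eta\|\nabla^2f\|<1$. Assumption 1 follows as in Section 2.2.

In case (ii), the update of the deviation from $x_*$ is a linear map plus a bounded term. The eigenvalues of the linear map solve $\tau^2-(1+\beta-\eta\lambda)\tau+\beta=0$, so they lie in the open unit disc. Any large ball of an adapted Euclidean norm then satisfies Assumption 1(a).

In both cases, presenting the sample $(a_0,g(x,a_0))$ at the current parameter $x$ cancels the data gradient. Here $a_0$ is arbitrary in case (i). Doing this repeatedly steers the state to $x_*$, uniformly over $\mathsf X$. The Jacobians along the way are invertible, provided $\eta$ is small in case (i).

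In case (ii), these samples lie in $\mathsf Z$. Every non-empty compact invariant set then contains $x_*$, which is fixed by the sample $(a_0,g(x^\circ,a_0))$. This gives Assumption 1(b). Once Assumption 2 is proved, it also gives $r=1$, since the $S_j$ are disjoint.

**Step 3: the Jacobians at $x_*$.** Write the label as $y=g(x^\circ,a)+t$. At $t=0$ the update fixes $x_*$. Its derivative in $t$ is $e_a=\eta v_a$ in case (i), and $e_a=(\eta v_a,0)$ in case (ii). With $B_a=\eta v_av_a^\top$, its Jacobian in the two cases is
$$M(a)=(1-\eta\lambda)I-B_a,\qquad M(a)=\begin{pmatrix}(1+\beta-\eta\lambda)I-B_a&-\beta I\\ I&0\end{pmatrix}.$$
In case (i), restrict $a$ to $\mathsf A_0$ and take $\eta$ small enough that $M(a)$ is positive definite. In case (ii), allow all $a$.

Let $\mathbf G$ be the Zariski closure of the group generated by the $M(a)$ and the nonzero scalars. We claim that its Lie algebra $\mathfrak g$ contains $\mathfrak s$, where $\mathfrak s=\mathfrak{sl}_d(\mathbb R)$ in case (i) and $\mathfrak s=\mathfrak{sp}_{2d}(\mathbb R)$ in case (ii).

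In case (i), the powers of $M(a)/(1-\eta\lambda)$ are infinitely many points of the line $I+\mathbb RB_a$. Hence $B_a\in\mathfrak g$. Fix one of the vectors $v_a$ and call it $v$. Decomposing $B_a$ into eigenvectors of $\operatorname{ad}(vv^\top)$ shows that $vu^\top$ and $uv^\top$ belong to $\mathfrak g$, where $u$ is the projection of $v_a$ onto $v^\perp$. These projections span $v^\perp$, so the matrices obtained generate $\mathfrak{sl}_d$.

In case (ii), we use a computation familiar from transfer matrices [GM89]. Let $U(B)$ and $U'(B)$ be the block matrices whose only nonzero block is $B$, in the upper right and lower left corner respectively. Then
$$M(a)M(a')^{-1}=I+U(B_{a'}-B_a),\qquad M(a')^{-1}M(a)=I+\beta^{-1}U'(B_a-B_{a'}).$$
Along a generic ray, $B_{a'}\to0$ as $a'\to\infty$. Taking this limit, and then powers, shows that $U(B_a)$ and $U'(B_a)$ lie in $\mathfrak g$. Next,
$$[[U(B),U'(B)],U(\tilde B)]=U(B^2\tilde B+\tilde BB^2).$$
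With $B=B_a$, $\tilde B=B_{a'}$ and $a,a'\in\mathsf A_0$, this gives $U(v_av_{a'}^\top+v_{a'}v_a^\top)\in\mathfrak g$. Hence $U(B)\in\mathfrak g$ for all symmetric $B$, and likewise for $U'$. These matrices generate $\mathfrak{sp}_{2d}$.

In both cases $\mathfrak s$ is simple, is closed under transposition, and satisfies $\mathfrak s\xi=\mathbb R^N$ for every $\xi\ne0$.

Moreover, some partial derivative gives a non-scalar element $M^{-1}\partial M$ of $\mathbb RI+\mathfrak s$. In case (i), the $M(a)$ would otherwise all be proportional, making the $v_a$ parallel. In case (ii), $M^{-1}\partial M=\beta^{-1}U'(\partial B_a)$, and $B_a$ is not constant.

**Step 4: a word of full rank.** For inputs $a_1,\dots,a_l$, put $M_j=M(a_j)\cdots M(a_1)$, with $M_0=I$, and define
$$V_1=\operatorname{span}_j\{M_j^{-1}e_{a_j}\},\qquad V_2=\operatorname{span}_{j,\partial}\{M_{j-1}^{-1}M(a_j)^{-1}\partial M(a_j)M_{j-1}\}.$$
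Let $W_1$ and $W_2$ be the sums of these spaces over all input sequences.

Prepending an input shows that $W_1$ is invariant under each $M(a)^{-1}$, and that $W_2$ is invariant under conjugation by each $M(a)$. They are therefore invariant under $\mathbf G$, and so under $\mathfrak s$. By Step 3, $W_1=\mathbb R^N$ and $W_2\supset\mathfrak s$.

Choose a sequence that maximizes $\dim V_1+\dim V_2$. Appending inputs cannot enlarge either space, so
$$V_1\supset M_l^{-1}W_1=\mathbb R^N,\qquad V_2\supset M_l^{-1}W_2M_l=W_2\supset\mathfrak s.$$

Run this sequence from $(x_*,\xi)$ with all $t_j=0$. The derivatives of the final position in the $t_j$ span $M_lV_1=\mathbb R^N$. The derivatives in the $a_j$ leave the position fixed. They move $M_l^{-\top}\xi$ by the vectors $-M_l^{-\top}Y^\top\xi$, $Y\in V_2$, which fill $\mathbb R^N$.

Thus $w\mapsto\hat\Phi_w(x_*,\xi)$ is a submersion at this word, for every $\xi$. By compactness of the sphere, the same holds for all starting states near $x_*$. Prefixing the steering of Step 2, we obtain a length $m$ such that each $(x,\xi)\in\mathsf X\times\mathbb S^{N-1}$ has a word of length $m$ at which this map is a submersion. The word need not lie in $\mathsf Z^{bm}$.

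**Step 5: Assumption 2.** Fix $(x,\xi)$. The map
$$(w,\tau)\mapsto\big(\Phi_w(x),\ \tau\operatorname{cof}(D\Phi_w(x))\,\xi\big)$$
is analytic on $\mathbb R^{Dbm}\times\mathbb R$. Where $D\Phi_w(x)$ is invertible, it has rank $2N$ at $\tau=1$ exactly when $w\mapsto\hat\Phi_w(x,\xi)$ is a submersion. By Step 4, one of its maximal minors is not identically zero. So the submersion property holds for Lebesgue-almost every word, and hence for almost every online word.

Given $\theta>0$, choose a compact set of words, of probability at least $1-\theta$, on which the data density is bounded and the map is a submersion. The submersion property persists uniformly on this set for nearby $(x,\xi)$. By the implicit function theorem, the image of the restricted law has a uniformly bounded density.

A finite cover of $\mathsf X\times\mathbb S^{N-1}$ now gives
$$\mathbb P\big(\hat\Phi_w(x,\xi)\in E\big)\le\theta+C_\theta\operatorname{vol}(E)$$
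for all $(x,\xi)$ and all Borel sets $E$. Since $\theta$ is arbitrary, this is Assumption 2. ∎

### C.5 Proof of Theorem 5

By Chebyshev's inequality for U-statistics, the following holds with probability at least $1-C/n$. The offline means of $A$ and $B$ are at most $C$, and that of $R$ is at most $\bar R=(1+\mathbb ER)/2<1$.

On this event, the offline iterate started at $x$ has mean norm at most $\bar R^k\|x\|+C$. A stationary law exists by the Krylov–Bogolyubov theorem. For any stationary $\nu$, Jensen's inequality gives
$$\int\min(\|x\|,M)\,d\nu\le\int\min(\bar R^k\|x\|+C,M)\,d\nu.$$
Letting $k\to\infty$ and then $M\to\infty$ yields $\int\|x\|\,d\nu\le C$. In particular, $\nu(\|x\|>n)\le C/n$.

Let $P$ and $P_n$ be the online and offline transition operators. Define
$$\varphi_i(x)=\min\{1,(n\|x\|-i)_+\},\qquad-1\le i\le n^2+1.$$
Take $k=\lceil C\log n\rceil$, so that $|P^k\varphi_i(x)-\pi\varphi_i|\le1/n$ whenever $\|x\|\le n$.

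Fix $x$ and $i$. Except with probability at most $(kb)^2/n$, the first $k$ offline batches use distinct indices. The mean of $P_n^k\varphi_i(x)$ over the dataset is therefore within $(kb)^2/n$ of $P^k\varphi_i(x)$. Changing one sample changes $P_n^k\varphi_i(x)$ by at most $kb/n$. By McDiarmid's inequality,
$$\mathbb P\Big(|P_n^k\varphi_i(x)-P^k\varphi_i(x)|>\frac{(kb)^2}n+u\Big)\le2e^{-2nu^2/(kb)^2}.$$

On the event above, $P_n^k\varphi_i$ and $P^k\varphi_i$ are $n^C$-Lipschitz. Take a union bound over $i$ and over an $n^{-C-1}$-net of the ball $\|x\|\le n$, which has polynomially many points. Outside a further event of probability $1/n$,
$$\max_i\sup_{\|x\|\le n}|P_n^k\varphi_i(x)-\pi\varphi_i|\le\frac{C(\log n)^{3/2}}{\sqrt n}.$$
Integrating against $\nu=\nu P_n^k$ gives $|\nu\varphi_i-\pi\varphi_i|\le\delta_n$.

For $t\le n$ and $i=\lfloor nt\rfloor$, the theorem follows from
$$\mathbf 1_{\{\|x\|>t+2/n\}}\le\varphi_{i+1}\le\mathbf 1_{\{\|x\|>t\}}\le\varphi_{i-1}\le\mathbf 1_{\{\|x\|>t-2/n\}}.$$
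For $t>n$, all the tail probabilities in the statement are $O(1/n)$. ∎
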